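# A Staircase of Critical Exponents for the Onset of Collective Oscillations in Heterogeneous Populations of Active Rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider globally coupled active rotators with uniformly distributed natural frequencies, without noise, delay or phase lag, and ask how the amplitude of collective oscillations grows at their onset. We work with the Ott–Antonsen equation, near stationary states in which some units rotate in each direction. On an open set of parameters, such a state is shown to lose linear stability exactly at the diversity $\Delta_c=\pi K/2$. This set contains all sufficiently strong couplings $K$ whenever the mean frequency exceeds $\pi/4$ times the excitability threshold. For almost all parameters in it, the amplitude of the bifurcating oscillations scales as $|\Delta-\Delta_c|^{1/(2n)}$, where $n$ counts the harmonics of the collective mode that lie in the frequency band of the backward-rotating units. Each of the exponents $1/2,1/4,1/6,\dots$ occurs on an open set of parameters where the mean unit is excitable, the bifurcation is supercritical, and the small oscillations have no growing Floquet modes. At strong coupling, $n$ grows at least linearly with $K$.

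## I. Introduction

Many biological and chemical populations mix self-oscillating units with excitable ones. The spread of their parameters, or *diversity*, can decide whether the population oscillates as a whole. A standard model is the assembly of globally coupled active rotators [1], which is equivalent to the periodically forced Kuramoto model [2]. For Lorentzian frequencies, the Ott–Antonsen reduction [3] turns it into a planar system with a known bifurcation diagram [4]. Other distributions behave differently [5], and in general leave an infinite-dimensional problem.

Klinshov and Franović [6] studied the uniform distribution of width $\Delta$. They found that collective oscillations can arise in a saddle-node bifurcation on an invariant circle, or in a Hopf bifurcation of a stationary state that mixes resting and rotating units. They computed the Hopf curve numerically and reported a supercritical bifurcation. For pure phase oscillators, however, the uniform distribution is singular: Pazó [7] showed that the order parameter jumps at $\Delta=\pi K/2$ (see also [8,9]). Strong coupling makes the excitability term comparatively weak, which suggests a question that does not seem to have been asked. *What happens to the square-root law of the Hopf bifurcation on the way to this jump?*

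We show that its exponent falls to zero in steps. Let $y_0$ be the Hopf frequency and $\nu_1$ the rotation rate of the fastest backward-rotating unit. On the open parameter set described in Theorem 1, the threshold is exactly $\Delta_c=\pi K/2$. At almost every point of that set, the oscillation amplitude obeys

$$\mu\sim \text{const}\cdot|\Delta-\Delta_c|^{1/(2n)},\qquad n=\lfloor \nu_1/y_0\rfloor .$$

In a generic family of dynamical systems, this law would require tuning $n-1$ additional parameters. Here every $n$ occupies an open set, while the shape of the distribution stays fixed.

Rigorous bifurcation theory for the noiseless Kuramoto equation has concentrated on the incoherent state [10,11], while the results on partially locked states concern mainly their stability [12,13]. Our proofs use the Möbius description of periodic Ott–Antonsen solutions [14] and the Lyapunov–Schmidt approach to Hopf bifurcation and exchange of stability [15]. They also use a contour identity of the kind that gives trace formulas for one-dimensional Dirac operators. The counting of orders resembles that for the instability intervals of Hill's equation [16]. Time reversibility, which underlies the cancellations, has been studied for two coupled rotators in [17].

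Section II introduces the model. Section III describes the stationary states and locates their instability. In Sec. IV we construct the oscillations and derive the amplitude law. Section V shows that its leading coefficient does not vanish identically, and treats stability. Section VI summarizes the results, and two appendices contain the spectral calculations.

## II. The model and its continuum limit

The phases evolve according to

$$\dot\theta_i=\omega_i-a\sin\theta_i-\frac KN\sum_{j=1}^N\sin(\theta_i-\theta_j),\tag{1}$$

with $a,K>0$. An isolated unit is excitable if $|\omega_i|<a$. The frequencies are uniform on $I=[\omega_-,\omega_+]$, where $\omega_\pm=\Omega\pm\Delta/2$ and $\Omega>0$. All our results concern the Ott–Antonsen equation [3,6] for the local order parameter $z(\omega,t)$, $|z|\le1$:

$$\dot z=i\omega z+\tfrac12\,(H-\bar Hz^2),\tag{2}$$

$$H=a+KR,\qquad R=\frac1\Delta\int_I z\,d\omega .\tag{3}$$

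As in [6], we measure oscillations by $\mu=(\langle|R|^2\rangle-\langle|R|\rangle^2)^{1/2}$, where the brackets denote time averages. We write

$$\Delta_c=\frac{\pi K}{2},\qquad \eta=\frac{\Delta-\Delta_c}{K}.$$

A unit locked to a periodic field has an attracting and a repelling orbit, so a selection rule is needed. Let $H$ be continuous and periodic, and allow $\operatorname{Im}\omega>0$ in (2). Then $d|z|^2/dt=-2\operatorname{Im}\omega<0$ on $|z|=1$, so the period map is a Möbius map of the closed unit disc into its interior. Hence (2) has exactly one periodic solution in the disc, and it is attracting [14, Prop. 3.3].

This solution is bounded and holomorphic in $\omega$. By Fatou's theorem it has boundary values at almost all real $\omega$, and these solve (2). We call a stationary or periodic solution of (2), (3) *regular* if $z$ arises from $H$ in this way. This puts locked units on their attracting orbits, as is done for stationary states in [6]. Only regular solutions are considered below.

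For such solutions, the integral in (3) can be taken over the upper half circle $\Gamma$ from $\omega_-$ to $\omega_+$. We shall also use the *tails* $\mathcal T=(-\infty,\omega_-]\cup[\omega_+,\infty)$, that is, the frequencies absent from the population. Suppose that $f$ is holomorphic in the upper half-plane and extends across $\mathcal T$ with finitely many poles, none at $\omega_\pm$. If $f=f_\infty/\omega+O(\omega^{-2})$, then closing the contour with a large arc gives

$$i\int_\Gamma f\,d\omega=\pi f_\infty-i\int_{\mathcal T}f\,d\omega .\tag{4}$$

The last integral passes above the poles and is cut off symmetrically at infinity.

## III. Two-sided stationary states and their stability

### A. Stationary solutions

For $B>0$, define

$$\nu=\sqrt{\omega^2-B^2},\qquad r=\frac{B}{\omega+\nu},\qquad b=\frac{\nu}{\omega+\nu}=\frac{1-r^2}{2},$$

where $\nu$ is holomorphic off $[-B,B]$ and $\nu\sim\omega$ at infinity. Then $\nu$ preserves the upper half-plane, and $|r|<1$ off $[-B,B]$. The regular solution for a constant field $H=Be^{i\beta}$ is $z=ie^{i\beta}r$. Units with $|\omega|<B$ rest, and the others rotate with mean frequency $\nu(\omega)$.

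We call the state *two-sided* if $\omega_-<-B$. The largest backward and forward rotation rates are then $\nu_1=|\nu(\omega_-)|$ and $\nu_2=\nu(\omega_+)>\nu_1$. Equation (3) becomes

$$\frac{\Delta}{K}\,ae^{-i\beta}=\eta B-iQ,\qquad Q=\int_{|\omega_-|}^{\omega_+}r\,d\omega .\tag{5}$$

Since $Q>0$ and $\partial_BQ>0$, there is at most one two-sided state. At $\Delta=\Delta_c$, Eq. (5) gives $a=2Q/\pi$. Therefore the triples $(B,\nu_1,\nu_2)$ with $B>0$ and $0<\nu_1<\nu_2$ are analytic coordinates on the open set of $(a,K,\Omega)$ for which a two-sided state exists at $\Delta_c$.

### B. Equations for the Fourier modes

For a solution of frequency $y$, put $\tau=yt$ and write

$$H=e^{i\beta}\Big[B+\frac2B(X+Y)\Big],\qquad z=ie^{i\beta}\Big[r+\frac2B\,w\Big].$$

Here $X(\tau)$ is real, $Y(\tau)$ is purely imaginary, and both have zero mean. Equation (2) is equivalent to

$$(\nu+iy\partial_\tau)w=(1-b)X+bY+S,\qquad S=w^2+\frac2B(X-Y)\Big(rw+\frac{w^2}{B}\Big).\tag{6}$$

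A subscript $m$ on these functions denotes the coefficient of $e^{im\tau}$. The nonzero modes of (3) read

$$\Big(\eta+\frac\pi2\Big)(X_m+Y_m)=i\int_\Gamma w_m\,d\omega .\tag{7}$$

For $\nu>0$, introduce the increasing functions

$$\sigma=\frac{\nu}{\sqrt{\nu^2+B^2}},\qquad b_0=\frac{\sigma}{1+\sigma},\qquad b_1=\sigma b_0 .$$

For $k=0,1$ and $\operatorname{Im}x<0$, set

$$A_k(x)=\Big(\int_{\nu_1}^\infty+\int_{\nu_2}^\infty\Big)\frac{b_k\,d\nu}{\nu^2-x^2},\qquad C_k(x)=\int_{\nu_1}^{\nu_2}\frac{\nu b_k\,d\nu}{\nu^2-x^2}.\tag{8}$$

For real $x\ne\pm\nu_1,\pm\nu_2$ we take boundary values. Put $E_k=xA_k-C_k$ and $U_k=xA_k+C_k$.

On the tails, $(1-b)\,d\omega=b_0(|\nu|)\,d\nu$ and $b\,d\omega=b_1(|\nu|)\,d\nu$. Hence

$$\int_{\mathcal T}\frac{1-b}{\nu-x}\,d\omega=E_0(x),\qquad \int_{\mathcal T}\frac{b}{\nu-x}\,d\omega=E_1(x).$$

Both integrands have $f_\infty=1/2$, so (4) cancels the term $\pi/2$ in (7). If $\nu_1,\nu_2\notin y\mathbb Z$, we obtain, with $x=my$,

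$$(E_0-i\eta)X_m+(E_1-i\eta)Y_m+s_m=0,\qquad s_m=-\int_\Gamma\frac{S_m\,d\omega}{\nu-my}.$$

Combine this with the conjugate equation for $-m$, using $X_{-m}=\overline{X_m}$ and $Y_{-m}=-\overline{Y_m}$. For $m\ge1$ the result is

$$(xA_0-i\eta)X_m-C_1Y_m+\tfrac12(s_m-\overline{s_{-m}})=0,\tag{9}$$

$$-C_0X_m+(xA_1-i\eta)Y_m+\tfrac12(s_m+\overline{s_{-m}})=0.\tag{10}$$

The determinant of the linear part is

$$D(x,\eta)=(xA_0-i\eta)(xA_1-i\eta)-C_0C_1 .\tag{11}$$

### C. The exact Hopf threshold

The same calculation without $S$ applies to perturbations proportional to $e^{ixt}$. Growing modes of the stationary state thus correspond to zeros of $D$ with $\operatorname{Im}x<0$. This is the stability criterion of [6,18].

**Theorem 1.**

(i) *A two-sided stationary state has no growing modes if $\Delta\ge\Delta_c$.*

(ii) *For a two-sided state at $\Delta_c$, the function $D(\cdot,0)$ has at most one zero $y_0$ in $(0,\nu_1)$, and it has one if $\nu_2<3\nu_1$. When $y_0$ exists, it satisfies $y_0<(\nu_2-\nu_1)/2$ and $\partial_xD(y_0,0)>0$, and $\pm y_0$ are the only zeros with $\operatorname{Im}x\le0$. The state then has growing modes for $\Delta$ slightly below $\Delta_c$.*

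(iii) *Let $\mathcal H$ be the set of $(a,K,\Omega)$ for which $y_0$ exists. It is open, and $(B,\nu_1,y_0)$ are analytic coordinates on it, with range $B>0$, $0<y_0<\nu_1$.*

The proof is given in Appendix A.

**Corollary.** *Fix $a$ and $\Omega>\pi a/4$. For all large $K$, the point $(a,K,\Omega)$ belongs to $\mathcal H$, and $\nu_1/y_0\ge cK$ with $c=c(a,\Omega)>0$.*

*Proof.* Put $\Delta=\Delta_c$ and $B=\ell\Delta_c/2$ with $0<\ell<1$. As $K\to\infty$, we have $Q\to2\Omega\ell/(1+\sqrt{1-\ell^2})$. This limit increases from $0$ to $2\Omega$ with $\ell$. So $Q=\pi a/2$ has a solution for which $\ell$ converges to a point of $(0,1)$. Then $\nu_1$ is of order $K$, while $(\nu_2-\nu_1)/2=\Omega\Delta_c/(\nu_1+\nu_2)$ stays bounded. Now apply (ii). ∎

## IV. Onset of collective oscillations

For $n\ge1$, let $\mathcal H_n\subset\mathcal H$ be defined by

$$ny_0<\nu_1<(n+1)y_0 .$$

By Theorem 1(iii), these sets are nonempty, open and connected, and they cover $\mathcal H$ up to a null set. We write $p=n+1$. The mode $m=-p$ is the lowest one that finds no resonant units in the population.

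**Theorem 2.** *There is a real-analytic function $c_n$ on $\mathcal H_n$ with the following property. Fix $(a,K,\Omega)\in\mathcal H_n$ with $\nu_2/y_0\notin\mathbb Z$. Consider the nonstationary regular periodic solutions with $\Delta$ near $\Delta_c$, frequency near $y_0$, and $H$ uniformly near its value in the two-sided state. Up to time shifts, they form one analytic branch with parameter $\varepsilon>0$, on which*

$$\Delta=\Delta_c-c_n\varepsilon^{2n}+O(\varepsilon^{2n+2}),\qquad y=y_0+O(\varepsilon^2),\qquad \mu=\mu_1\varepsilon+O(\varepsilon^2),\tag{12}$$

*with $\mu_1>0$.*

The proof occupies the rest of this section.

### A. Reduction to one complex equation

At first we treat $B,\omega_\pm,y,\eta$ as independent parameters near their critical values. The compact set $\nu(\Gamma)$ avoids $y\mathbb Z$. For $\omega\in\Gamma$, the inverse of $\nu+iy\partial_\tau$ on continuous periodic functions is therefore convolution with the bounded kernel

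$$\frac{e^{i\nu\tau/y}}{iy\,(1-e^{2\pi i\nu/y})},\qquad 0\le\tau<2\pi .$$

The implicit function theorem solves (6) on $\Gamma$ for $w$, analytically in small continuous $X,Y$ and in the parameters. Since $|r|<1$ on $\Gamma$, the resulting $z$ lies in the unit disc. By uniqueness, it is the regular solution. In this way the contour bypasses all resonances inside $I$.

Use a time shift to make $X_1=\varepsilon$ real, and set aside Eq. (9) for $m=1$. The linearization of (7) is a nonzero multiple of the identity plus a compact operator. On the remaining unknowns and equations it is injective, because $y_0A_1(y_0)>0$ and $D(my_0,0)\ne0$ for $m\ge2$. By the Fredholm alternative it is invertible.

We can thus solve analytically for $Y_1$ and for all modes $m\ge2$. They vanish when $\varepsilon=0$. The equation set aside becomes $\varepsilon\Phi=0$, where $\Phi$ is analytic. The symmetry $\tau\mapsto\tau+\pi$ makes $\Phi$ even in $\varepsilon$, and

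$$\Phi\big|_{\varepsilon=0}=\frac{D(y,\eta)}{yA_1-i\eta}.\tag{13}$$

### B. Cancellations at the critical diversity

Let $\eta=0$, and denote coefficients of $\varepsilon^j$ by a superscript $(j)$. Equations (6), (9) and (10) determine them recursively. Lower orders give $S^{(j)}$ and $s^{(j)}$, these give $X^{(j)}$ and $Y^{(j)}$, and (6) then gives $w^{(j)}$. By induction, only indices with $|m|\le j$ and $m\equiv j\pmod 2$ occur.

Each $w_m^{(j)}$ is a rational function of $\omega$ and $\nu$ that is holomorphic in the upper half-plane and is $O(1/\omega)$. Hence $S_m^{(j)}=O(\omega^{-2})$, and (4) gives

$$s_m^{(j)}=\int_{\mathcal T}\frac{S_m^{(j)}\,d\omega}{\nu-my}.\tag{14}$$

Eliminating $Y_1$ by (10), we find for $k\ge1$

$$\Phi^{(2k)}=\Big[\frac12(s_1-\overline{s_{-1}})+\frac{C_1}{2yA_1}(s_1+\overline{s_{-1}})\Big]^{(2k+1)} .\tag{15}$$

**Lemma.** *Let $\eta=0$ and $j+|m|<2p$. Then $X_m^{(j)}$, $Y_m^{(j)}$ and $s_m^{(j)}$ are real, and $w_m^{(j)}$ is real and has no poles on $\mathcal T$.*

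*Proof.* The coefficient $S_m^{(j)}$ is a sum of products of lower-order factors whose indices $(j_l,m_l)$ add up to $(j,m)$. Since $|m_l|\le|m|+\sum_{l'\ne l}j_{l'}$, every factor satisfies

$$j_l+|m_l|\le j+|m|.\tag{16}$$

By induction on $j$, the function $S_m^{(j)}$ is real and pole-free on $\mathcal T$.

Next, $|m|\le j$ and $j+|m|<2p$ imply $|m|\le n$, so $|m|y<\nu_1$. Thus $\nu-my$ does not vanish on $\mathcal T$, and (14) is real. The coefficients $A_k(my)$ and $C_k(my)$ are real for the same reason. Equations (9), (10) now give real $X_m^{(j)},Y_m^{(j)}$, and (6) completes the induction. ∎

Real Fourier coefficients express symmetry under time reversal. At $\Delta_c$, identity (4) replaces the population by the absent units, and these respond reversibly until a harmonic locks some of them. The first such harmonic has size $\varepsilon^{p}$, and its feedback to the fundamental mode costs another factor $\varepsilon^{p-1}$.

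The lemma, together with (13) and (15), gives

$$\operatorname{Im}\Phi\big|_{\eta=0}=\varepsilon^{2n}\operatorname{Im}\Phi^{(2n)}+O(\varepsilon^{2n+2})\tag{17}$$

for *all* nearby values of $B,\omega_\pm,y$.

### C. The amplitude law

Now fix $a,K,\Omega$, so that $\omega_\pm$ and $\eta$ are functions of $\Delta$. The time average of (3) is (5) with the additional term $-(2i/B)\int_\Gamma w_0\,d\omega$ on the right. This term is even in $\varepsilon$ and is $O(\varepsilon^2)$. Since $\partial_BQ>0$, the averaged equation determines $B$ and $\beta$ analytically in $(\varepsilon^2,y,\Delta)$. Substitution turns $\Phi$ into a function $\Psi(\varepsilon,y,\Delta)$.

At $\eta=0$, expression (13) is real for all nearby $B,\omega_\pm,y$. Therefore, at $(0,y_0,\Delta_c)$,

$$\Psi_y=\frac{\partial_xD}{y_0A_1}>0,\qquad \operatorname{Im}\Psi_\Delta=-\frac{A_0+A_1}{KA_1}<0.\tag{18}$$

So $\Psi=0$ determines $y$ and $\Delta$ uniquely as analytic functions of $\varepsilon^2$. Its imaginary part and (17) give the expansion of $\Delta$ in (12), with

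$$c_n=-\frac{KA_1}{A_0+A_1}\,\operatorname{Im}\Phi^{(2n)}.\tag{19}$$

By (16), this coefficient results from a finite recursion that involves only $|m|\le p$. Theorem 1 gives $py_0<\nu_1+y_0<\nu_2$, so none of these modes resonates with an endpoint of $\Gamma$. The determinants inverted in the recursion do not vanish. Hence (19) defines an analytic function on all of $\mathcal H_n$, including the points where $\nu_2/y_0\in\mathbb Z$.

Finally,

$$e^{-i\beta}R=\frac1\Delta\Big(\frac{\pi B}2+iQ\Big)+\frac{4\varepsilon}{KB}\big(\cos\tau+iY_1^{(1)}\sin\tau\big)+O(\varepsilon^2),$$

with $Y_1^{(1)}$ real. Thus $|R|$ contains $\varepsilon\cos\tau$ with a nonzero coefficient, and $\mu_1>0$. This proves Theorem 2. ∎

## V. Direction and stability of the bifurcating oscillations

### A. The exponent is exact

It remains to exclude further cancellations.

**Theorem 3.** *Let $n\ge1$ and fix $\nu_1/y_0\in(n,n+1)$. If $B/y_0$ is sufficiently large, then $c_n>0$ and $\Omega<a$. Consequently, at almost every point of $\mathcal H_n$, the branch of Theorem 2 exists and satisfies*

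$$\mu\sim\mu_1\,|c_n|^{-1/(2n)}\,|\Delta-\Delta_c|^{1/(2n)}.$$

*Proof.* The second assertion follows from the first. Indeed, an analytic function that is not identically zero on the connected set $\mathcal H_n$ vanishes only on a null set. The condition $\nu_2/y_0\in\mathbb Z$ also defines a null set, since $\nu_2/y_0$ is analytic and, by (20) below, nonconstant.

Rescale time so that $y_0=1$, fix $\nu_1$, and let $B\to\infty$. Constants below may depend on $n$ and $\nu_1$, and $\asymp$ means equality up to such positive factors.

*Step 1: the linear coefficients.* We have $b_k\asymp\min(\nu/B,1)^{k+1}$. Uniformly in $\nu_2$, this gives

$$A_0(1)\asymp B^{-1}\log B,\qquad A_1(1)\asymp B^{-1}.$$

For $2\nu_1\le\nu_2\le B$ it also gives $C_k(1)\asymp(\nu_2/B)^{k+1}$. The $C_k(1)$ increase with $\nu_2$, so the Hopf condition $A_0A_1=C_0C_1$ forces

$$\nu_2\asymp(B\log B)^{1/3}.\tag{20}$$

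In particular, $\nu_2^2/B\to0$ and $C_1(1)/A_1(1)\to0$. Moreover, $r\to1$ uniformly on $[|\omega_-|,\omega_+]$, so $a=2Q/\pi$ yields $\Omega/a\to\pi/4<1$.

For $2\le m\le p$, subtract the integrands in (8), using a small fixed detour around $\nu=p$ when $m=p$. This gives

$$A_k(m)-A_k(1)=O(B^{-k-1}),\qquad C_k(m)-C_k(1)=O\big(B^{-k-1}(\log B)^k\big).$$

All four ratios $A_k(m)/A_k(1)$ and $C_k(m)/C_k(1)$ therefore tend to $1$.

Put $Y_m=\vartheta\hat Y_m$, where $\vartheta=A_0(1)/C_1(1)=C_0(1)/A_1(1)\asymp\nu_2$. Divide (9) by $A_0(1)$ and (10) by $C_0(1)$. The matrix acting on $(X_m,\hat Y_m)$ then tends to

$$\begin{pmatrix}m&-1\\-1&m\end{pmatrix},\tag{21}$$

which is invertible for $m\ge2$.

*Step 2: the limiting recursion.* Define rational functions $v_m^{(j)}(\nu)$ by the formal expansion of

$$(\nu+i\partial_\tau)v=2\varepsilon\cos\tau+v^2,\qquad v=O(\varepsilon).\tag{22}$$

This is a Riccati form of Mathieu's equation. Parametrize $\mathcal T$ by $\nu$, with a small fixed half circle above $-p$, and set

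$$\kappa=\frac1{|\nu|}+\frac{\nu_2}{B+|\nu|}.$$

We claim the following for all occurring indices with $j<2p$ and $j+|m|\le2p$:

- (a) $Y_m^{(j)}=O(\nu_2)$, and $X_m^{(j)}\to0$ if $j\ge2$.
- (b) $w_m^{(j)}=O(\kappa)$ on $\mathcal T$.
- (c) $w_m^{(j)}\to v_m^{(j)}$ uniformly on bounded parts of the left tail.

On the contour, for $|m|\le p$,

$$|\nu-m|\asymp|\nu|,\qquad |b|\asymp\frac{|\nu|}{B+|\nu|},\qquad |r|\asymp\frac{B}{B+|\nu|},\qquad \Big|\frac{B\,d\omega}{\nu-m}\Big|\le c\,|d\nu| .$$

For $j=1$, the claims follow from (6), since $X_{\pm1}^{(1)}=1$ and $Y_{\pm1}^{(1)}=\pm\vartheta$.

Assume them below order $j$. By (16), they apply to every factor of $S_m^{(j)}$. Hence $S_m^{(j)}=O(\kappa^2)$, and $S_m^{(j)}\to(v^2)_m^{(j)}$ on bounded parts of the left tail. On those parts $B\,d\omega/d\nu\to-\nu$. The rest of the contour is controlled by

$$\int_{|\nu|>M}\kappa^2\,|d\nu|=O\big(1/M+\nu_2^2/B\big).$$

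It follows from (14) that

$$B\,s_m^{(j)}\longrightarrow-\int_{-\infty}^{-\nu_1}\nu\,v_m^{(j)}\,d\nu,\tag{23}$$

where the path passes above $-p$. In particular, $s_{\pm m}^{(j)}=O(1/B)$.

For $|m|\ge2$, the limit (21) now gives $X_m^{(j)},\hat Y_m^{(j)}=O(1/\log B)$. For $|m|=1$ we have $X_m^{(j)}=0$, and (10) gives $Y_m^{(j)}=O(1)$. For $m=0$ both vanish. This proves (a), and (6) then gives (b) and (c).

*Step 3: positivity of the residue.* For $j\ge2$, Eq. (22) reads

$$(\nu-m)\,v_m^{(j)}=\sum v_{m'}^{(j')}\,v_{m-m'}^{(j-j')},$$

while $v_{\pm1}^{(1)}=1/(\nu\mp1)$. At $\nu=-p$, the factor $\nu-m$ is negative for every $m>-p$. By induction, all coefficients with $j+|m|<2p$ are finite and nonpositive there, and $v_{\pm j}^{(j)}(-p)<0$ for $j<p$. It follows that $v_{-p}^{(p)}$ has a simple pole at $-p$ with positive residue, whereas $v_p^{(p)}$ has none.

Now let $j+|m|=2p$ and $p<j<2p$. A factor with $j'+|m'|=2p$ has order at least $p$, so each product contains at most one such factor. All poles at $-p$ are therefore simple, and

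$$\operatorname{Res}v_m^{(j)}=\frac{2}{p+m}\sum\big|v_{m-m'}^{(j-j')}(-p)\big|\,\operatorname{Res}v_{m'}^{(j')},$$

where the sum runs over factors that have a pole. By induction, all these residues are nonnegative. The terms containing $v_1^{(1)}$ show that they are strictly positive along the chain $(j,m)=(p+k,-p+k)$, $0\le k\le n$. The chain ends at $(2n+1,-1)$, so

$$\varrho_n:=\operatorname*{Res}_{\nu=-p}\big(v_1^{(2n+1)}+v_{-1}^{(2n+1)}\big)>0 .$$

For example, $\varrho_1=2/3$ and $\varrho_2=11/320$.

The integrand in (23) is real on the real axis, so the imaginary part comes only from the pole. Using (15) and $C_1/A_1\to0$, we obtain

$$B\operatorname{Im}\Phi^{(2n)}\longrightarrow-\frac{\pi p}{2}\,\varrho_n<0 .$$

By (19), $c_n>0$ for large $B$. ∎

### B. Exchange of stability

By Theorem 1, $c_n>0$ means that the oscillations appear on the side where the stationary state is unstable. The degeneracy does not change the usual relation between this direction and stability.

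**Theorem 4.** *In the setting of Theorem 2, let $\varepsilon>0$ be sufficiently small. If $c_n>0$, the linearization of (2), (3) about the periodic solution has no growing Floquet mode. If $c_n<0$, it has one.*

The proof is given in Appendix B.

## VI. Summary and conclusion

On the parameter set $\mathcal H$, the two-sided stationary state of uniformly distributed active rotators loses linear stability at the threshold of the pure Kuramoto model. For almost all parameters in $\mathcal H$, the oscillation amplitude has exponent $1/(2\lfloor\nu_1/y_0\rfloor)$. Every step of this staircase contains an open set on which the mean unit is excitable, the bifurcation is supercritical, and the small oscillations have no growing modes. For fixed $a$ and $\Omega>\pi a/4$, the step number grows at least linearly with $K$.

The diagrams in [6] lie outside this regime. By (5), a two-sided state at $\Delta_c$ requires

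$$\frac aK<\max_{s>1}\ \frac1{1+s}\int_1^s\big(u-\sqrt{u^2-1}\big)\,du .$$

Numerically, the maximum is about $0.160$, whereas those diagrams have $a/K=0.2$.

The amplitude law is local, and we have not estimated its range of validity uniformly in $n$. We have not determined the sign of $c_n$ on the whole of $\mathcal H_n$. Nonlinear stability and the effects of noise and finite population size also remain open.

## Appendix A: Zeros of the characteristic function

Here we prove Theorem 1. Put $F_k=E_k-i\eta$, $G_k=U_k-i\eta$ and $x_*=(\nu_2-\nu_1)/2$. Then

$$2D=F_0G_1+F_1G_0 .$$

Since $D(-\bar x,\eta)=\overline{D(x,\eta)}$, it suffices to consider $\operatorname{Re}x\ge0$ and $\operatorname{Im}x\le0$. From (8),

$$E_k=2x\int_{\nu_2}^\infty\frac{b_k\,d\nu}{\nu^2-x^2}-\int_{\nu_1}^{\nu_2}\frac{b_k\,d\nu}{\nu+x},\qquad U_k=2x\int_{\nu_2}^\infty\frac{b_k\,d\nu}{\nu^2-x^2}+\int_{\nu_1}^{\nu_2}\frac{b_k\,d\nu}{\nu-x}.$$

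For $0<x<\nu_2$, the $E_k$ are real with positive derivatives, and $E_1/x$ increases. Since $\sigma$ increases, we also have there

$$E_1>\sigma(\nu_2)E_0,\qquad \operatorname{Re}U_1\ge\sigma(x)\operatorname{Re}U_0 .\tag{A1}$$

Writing $b_k(\nu)=\int_0^\nu db_k(t)$ and $t_l=\max(t,\nu_l)$ gives a second representation,

$$E_k=\int_0^\infty\log\frac{t_1+x}{t_2-x}\,db_k(t),\qquad U_k=\int_0^\infty\log\frac{t_2+x}{t_1-x}\,db_k(t).$$

Here $0\le t_2-t_1\le2x_*$. It follows that $\operatorname{Im}E_k\le0$, $\operatorname{Im}U_k\le0$ and $\operatorname{Re}U_k>0$. It also follows that $\operatorname{Re}E_k>0$ when $\operatorname{Re}x\ge x_*$. For real $0\le x\le x_*$, we have $t_2^2-x^2\ge|t_1^2-x^2|$, and hence

$$\operatorname{Re}U_1\ge E_1.\tag{A2}$$

*Step 1: large real part.* Let $\eta\ge0$. Both $G_k$ have arguments in $(-\pi/2,0]$, so $\operatorname{Re}(G_1/G_0)>0$. Thus $D\ne0$ wherever $\operatorname{Re}(F_1/F_0)>0$. This includes all $x$ with $\operatorname{Re}x\ge x_*$.

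*Step 2: no real zeros for $\eta>0$.* We have $D(0,\eta)<0$, and $\operatorname{Im}D=-\eta x(A_0+A_1)\ne0$ for $0<x<\nu_1$. It remains to treat $\nu_1<x<x_*$. Let $\varphi_k=-\arg F_k\in(0,\pi)$ and $\gamma_k=-\arg G_k\in(0,\pi/2)$.

By Step 1, a zero requires $E_0$ and $E_1$ to have opposite signs, so $E_0<0<E_1$ by (A1). It then requires $\varphi_0+\gamma_1-\varphi_1-\gamma_0=\pi$, whence $\gamma_1>\varphi_1+\gamma_0$. But $\operatorname{Im}U_k=-\pi b_k(x)$, so (A1) and (A2) give

$$\tan\gamma_1=\frac{\eta+\pi b_1(x)}{\operatorname{Re}U_1}\le\frac{\eta}{E_1}+\frac{\pi b_0(x)}{\operatorname{Re}U_0}\le\tan\varphi_1+\tan\gamma_0 .$$

This contradicts the subadditivity of $\arctan$ on $[0,\infty)$.

*Step 3: proof of (i).* Fix $B,\nu_1,\nu_2$ and vary $\eta>0$. The $E_k$ are bounded on the half-strip $0\le\operatorname{Re}x\le x_*$. For large $\eta$, the ratio $F_1/F_0$ is therefore close to $1$ there, and $D$ has no zeros.

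As $\eta$ varies in a compact subset of $(0,\infty)$, zeros cannot enter through a regular real point, by Step 2. They cannot enter from infinity, because (4) gives $E_k,U_k\to-i\pi/2$ there. Near $\nu_1$,

$$2D=-\big[b_1(\nu_1)F_0+b_0(\nu_1)F_1\big]\log(\nu_1-x)+O(1).\tag{A3}$$

The bracket has a nonzero imaginary part, so zeros cannot enter there either. By the argument principle, there are no zeros with $\operatorname{Im}x<0$ for any $\eta>0$. Hurwitz's theorem extends this to $\eta=0$.

*Step 4: zeros in $(0,\nu_1)$ at $\eta=0$.* On this interval,

$$D=(C_0+E_0)(C_1+E_1)-C_0C_1,$$

and all four factors are positive. By (A1), a zero requires $E_0<0<E_1$. Where these inequalities hold,

$$\frac{D}{|E_0|E_1}=\frac{C_0}{|E_0|}\Big(1-\frac{C_1}{C_0}\,\frac{|E_0|}{E_1}\Big)-1 .\tag{A4}$$

The ratio $C_0/|E_0|$ has a positive derivative, and $|E_0|/E_1$ decreases. The ratio $C_1/C_0$ is the mean of $\sigma$ on $[\nu_1,\nu_2]$ with weight $\nu b_0/(\nu^2-x^2)$. Its derivative is the covariance of the increasing function $\sigma$ with the decreasing function $2x/(\nu^2-x^2)$, so it decreases too.

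At a zero, the bracket in (A4) is positive, and hence $\partial_xD>0$. There is therefore at most one zero $y_0$, and $y_0<x_*$ by Step 1. If $\nu_2<3\nu_1$, then $x_*<\nu_1$ and $D(0,0)<0<D(x_*,0)$, so $y_0$ exists.

*Step 5: no other real zeros.* At $y_0$, positivity of the bracket in (A4) gives $E_1>\sigma(\nu_1)|E_0|$. The function $\sigma(x)/x$ decreases. For $\nu_1\le x<\nu_2$, it follows that

$$E_1(x)\ge\frac{x}{y_0}E_1(y_0)>\frac{x}{\nu_1}\sigma(\nu_1)|E_0(y_0)|\ge\sigma(x)|E_0(y_0)|\ge-\sigma(x)E_0(x).\tag{A5}$$

Hence $\operatorname{Im}D=-\frac\pi2b_0(\sigma E_0+E_1)\ne0$ on $(\nu_1,\nu_2)$. Step 1 covers $x>\nu_2$.

*Step 6: the crossing and the coordinates.* Varying $B,\nu_1,\nu_2$ at $\eta=0$ keeps the simple zero real. When $\Delta$ varies at fixed $a,K,\Omega$, the zero therefore moves according to

$$\frac{d\operatorname{Im}x}{d\Delta}=\frac{y_0(A_0+A_1)}{K\,\partial_xD}>0 .$$

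This completes (ii).

Finally, fix $B$ and $0<y<\nu_1$. By (8), $\partial_{\nu_2}D(y,0)<0$. As $\nu_2\downarrow\nu_1$, the $C_k$ tend to zero and $D>0$. As $\nu_2\to\infty$, the $C_k$ diverge while the $A_k$ stay bounded, so $D<0$. Exactly one $\nu_2$ thus makes $y$ a zero. Together with $\partial_xD>0$ and the implicit function theorem, this proves (iii). ∎

## Appendix B: Floquet modes of the periodic solution

Here we prove Theorem 4. A Floquet mode is a nonzero solution of the complexified linearization that equals $e^{\lambda t}$ times a periodic function. It is growing if $\operatorname{Re}\lambda>0$. Writing $(\delta H,\delta\bar H)=e^{\lambda t}\xi(\tau)$, we have

$$\delta z=\tfrac12e^{\lambda t}(\lambda+\mathcal A)^{-1}(\xi_1-z^2\xi_2),\qquad \mathcal A=y\partial_\tau-i\omega+\bar Hz,$$

and the mirror formula for $\delta\bar z$.

Multiplication by a nonvanishing periodic function conjugates $\mathcal A$ to $y\partial_\tau-i\tilde\nu$, where $\tilde\nu=\omega+i\langle\bar Hz\rangle$. Since $z$ is attracting for $\operatorname{Im}\omega>0$, we have $\operatorname{Im}\tilde\nu\ge0$. For $\operatorname{Re}\lambda>0$, the function $\delta z$ is therefore bounded and holomorphic in $\omega$, and its integral can be moved to $\Gamma$.

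Equation (3) becomes $L_\varepsilon(\lambda)\xi=0$, where $L_\varepsilon(\lambda)$ is the identity minus a compact operator on pairs of continuous periodic functions. At $\varepsilon=0$ we have $\tilde\nu=\nu$, and $L_0$ splits into $2\times2$ Fourier blocks with determinants proportional to $D(my_0-i\lambda,0)$.

A shift of $\lambda$ by $iy$ conjugates $L_\varepsilon$. Also, $L_\varepsilon$ tends to the identity as $\operatorname{Re}\lambda\to\infty$, uniformly for small $\varepsilon$. By compactness, it suffices to examine $(\varepsilon,\lambda)\to(0,\lambda_0)$ with $\operatorname{Re}\lambda_0\ge0$ and $|\operatorname{Im}\lambda_0|\le y_0/2$.

*Case 1: $\lambda_0\ne0$, and no $my_0-i\lambda_0$ equals $\pm\nu_1$ or $\pm\nu_2$.* Then $L_\varepsilon(\lambda)\to L_0(\lambda_0)$ in norm. The limit is invertible by Theorem 1(ii), so no modes occur nearby.

*Case 2: some $my_0-i\lambda_0$ equals $\pm\nu_1$ or $\pm\nu_2$.* Here $\lambda_0\ne0$, by the assumptions of Theorem 2. The construction in Sec. IV A extends $z$ and $\tilde\nu$ analytically to fixed neighborhoods of $\omega_\pm$, where $\tilde\nu'\ne0$. At a resonant endpoint, the resolvent has one simple pole of rank one, which integrates to a logarithm. Hence

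$$L_\varepsilon(\lambda)=L^{\rm reg}+\sum_l\Lambda_l\,u_l\otimes u_l^*,$$

with at most four terms. The logarithms satisfy $|\Lambda_l|\to\infty$, while $L^{\rm reg}$, the vectors $u_l$ and the functionals $u_l^*$ converge. The operator $L_\varepsilon(\lambda)$ is invertible if the bordered operator

$$\begin{pmatrix}L^{\rm reg}&u\\u^*&-\operatorname{diag}(1/\Lambda_l)\end{pmatrix}$$

is invertible.

The limit of the bordered operator splits into Fourier blocks, and different $l$ belong to different blocks. Unbordered blocks are invertible by Theorem 1(ii). The determinant of a bordered block is a nonzero multiple of the coefficient of the logarithm in $D$. At $\nu_1$, this coefficient is nonzero by (A3) and (A5). At $\nu_2$, it is proportional to $b_0U_1+b_1U_0$, which has a positive real part. The points $-\nu_1,-\nu_2$ follow by symmetry. By the Fredholm alternative the limit is invertible, and again no modes occur nearby.

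*Case 3: $\lambda_0=0$.* Here $L_\varepsilon(\lambda)$ is analytic near $(0,0)$. Let $\mathcal F(H,y)=H-a-(K/\Delta)\int_\Gamma z\,d\omega$, so that $L_\varepsilon(0)$ is the complexified derivative of $\mathcal F$ in $H$. Differentiating (2) gives

$$\mathcal A\,\partial_\tau z=\tfrac12(\partial_\tau H-z^2\partial_\tau\bar H),\qquad \mathcal A\,\partial_yz=-\partial_\tau z .$$

Consequently,

$$L_\varepsilon(\lambda)\,\partial_\tau H=\lambda\,\partial_y\mathcal F+O(\lambda^2).\tag{B1}$$

Eliminate the same unknowns, using the same equations, as in Sec. IV. This leaves an analytic $2\times2$ Schur complement $M_\varepsilon(\lambda)$. For real $\lambda$ it is a real matrix acting on $\delta X_1\in\mathbb C\cong\mathbb R^2$. At $\lambda=0$, it is the derivative of the reduced equation. Since $\partial_\tau H$ corresponds to $\delta X_1=i\varepsilon$, Eqs. (B1) and (13) give

$$M_\varepsilon(0)\,1=\varepsilon\Psi_\varepsilon,\qquad M_\varepsilon(\lambda)\,i=\lambda\Psi_y+O(\lambda^2),\qquad M_0(\lambda)\,1=-i\lambda\Psi_y+O(\lambda^2).$$

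Thus $\lambda^{-1}\det M_\varepsilon(\lambda)$ is analytic. Its value at $\lambda=0$ is $\varepsilon\operatorname{Im}(\overline{\Psi_\varepsilon}\Psi_y)$, and its $\lambda$-derivative at the origin is $\Psi_y^2>0$. It therefore has exactly one small zero $\lambda_*$, which is real. Along the branch, $\Psi_\varepsilon+\Psi_yy'+\Psi_\Delta\Delta'=0$. With (18), this yields

$$\lambda_*=\frac{|\operatorname{Im}\Psi_\Delta|}{\Psi_y}\,\varepsilon\,\Delta'(\varepsilon)\,(1+o(1)).$$

If $c_n\ne0$, then (12) shows that $\lambda_*$ has the sign of $-c_n$. The only other small zero of $\det M_\varepsilon$ is $\lambda=0$, which comes from time translation. ∎
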